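# Exponential Accuracy of Two-Sided Expectation Propagation for Latent Reaction Networks at Large Volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectation propagation (EP) with entropic matching is a deterministic method for smoothing latent Markov jump processes. We prove that richer exponential families make it exponentially accurate for mass-action networks whose total mass grows at most linearly. The initial law is Poisson, and the observation noise is Gaussian with variance proportional to the volume $\Omega$. The result concerns the two-sided form of the method, with capped rate tilts, at its fixed point of largest evidence. If the sufficient statistics include all monomials of degree at most $K$, the error in the log evidence and the total variation error of the posterior path law are at most $\mathrm{poly}(\Omega)\,e^{-c\min(K,\Omega)}$. For a fixed network, observation schedule and cap, this bound is uniform over compact sets of parameters and volume-scaled data. The data may therefore be exponentially unlikely, and the posterior may be multimodal or degenerate. For fixed parameters and data with finitely many most likely paths, which is the generic case, the error is $O((K/\Omega)^{cK})$ for $K_0\le K\le\Omega/2$.

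## 1 INTRODUCTION

Stochastic chemical reaction networks (CRNs) are Markov jump processes (MJPs) that are usually seen through a few noisy measurements. For $n$ species in a volume $\Omega$, exact smoothing requires on the order of $\Omega^n$ differential equations, even after truncation. Deterministic approximations replace these by equations for a few moments (Schnoerr et al., 2017).

Variational methods do so by optimizing over a class of processes (Opper and Sanguinetti, 2007; Wildner and Koeppl, 2019). Entropic matching instead projects the master equation onto a parametric family (Brigo et al., 1999; Ramalho et al., 2013; Bronstein and Koeppl, 2018). Eich et al. (2025) combine it with expectation propagation (Minka, 2001; Cseke et al., 2016) and obtain good posterior means from a product Poisson family. They propose more expressive families, such as energy-based models, as the next step. This raises two questions: does enriching the family bring EP close to the true posterior, and how rich must the family be?

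Existing theory covers other settings. The EP error bounds of Dehaene and Barthelmé (2015) concern Gaussian approximations of strongly log-concave targets. Boyen and Koller (1998) and Cohen and Fausti (2023) bound approximate filters under mixing, in terms of the local errors they commit. The order of a moment closure has been studied without observations, by system-size expansion (Grima, 2012) and for diffusions on a torus (arXiv:2612.30245). Large deviation principles (Agazzi et al., 2018) reach unlikely events, but determine log probabilities only up to $o(\Omega)$.

We answer both questions at large volume, for two-sided EP, in which both messages are projected under the current posterior approximation. Under the assumptions of Sections 2–4, statistics of degree $O(\log(\Omega/\delta))$ suffice for the best fixed point to have error $\delta$, for any $\delta$ down to $e^{-c'\Omega}$. This holds for the log evidence and for the path law in total variation. We assume no mixing, log-concavity, or uniqueness of the posterior mode.

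The difficulty is that the exact log-messages may develop kinks as $\Omega\to\infty$, which prevents accurate global approximation by polynomials of low degree. Two facts get around this. First, EP needs accurate messages only where the posterior lives, and a one-sided inequality elsewhere. Second, the messages are analytic around every most likely path, however degenerate that path is.

The first fact combines the relative entropy method of Yau (1991) with subsolutions, as used for importance sampling by Dupuis and Wang (2007). The second adapts the regularity theory of value functions (Cannarsa and Frankowska, 2014). We also borrow ideas from asymptotic and analytic WKB expansions (Fleming and Souganidis, 1986; Sjöstrand, 1982) and from piecewise analytic approximation (Saff and Totik, 1989). The versions we need are proved in the supplement.

## 2 BACKGROUND

**Chemical Reaction Networks.** There are $n$ species and finitely many reactions. Reaction $j$ has substrate vector $\underline\nu_j\in\mathbb N_0^n$, change vector $\nu_j\in\mathbb Z^n$ with $\nu_j\ge-\underline\nu_j$, and propensity
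$$\lambda_j(x)=c_j\,\Omega^{1-|\underline\nu_j|_1}\prod_i (x_i)_{\underline\nu_{ij}},\qquad c_j>0,$$
where $(x)_m$ is the falling factorial. Put $h=1/\Omega$ and $a_j(z)=c_jz^{\underline\nu_j}$. Then $\lambda_j(x)=\Omega\,a_j^h(hx)$ for a polynomial $a_j^h=a_j+O(h)$. We make one structural assumption.

> **(G)** There is $\gamma\in\mathbb R_{>0}^n$ such that $\gamma\cdot\nu_j\le0$ whenever $|\underline\nu_j|_1\ge2$.

The initial law $p_0$ is product Poisson with mean $\Omega\mu$, where $\mu\in\mathbb R^n_{>0}$.

**Notation.** We write $\nabla_jv(x)=v(x+\nu_j)-v(x)$ and
$$\ell(a\mid b)=a\log\frac ab-a+b=\sup_{\xi\in\mathbb R}\{a\xi-b(e^\xi-1)\}.\tag{1}$$
The letters $C,c$ denote positive constants that may change between occurrences.

## 3 EXACT INFERENCE FOR LATENT REACTION NETWORKS

At times $0<t_1<\dots<t_N<T$ we observe $Y_i\sim\mathcal N(HX(t_i),\Omega\Sigma)$, with $H$ arbitrary and $\Sigma\succ0$. Write the data as $y_i=\Omega\bar y_i$. Up to an explicit constant, the likelihood is
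$$g_i(x)=e^{-\Omega G_i(hx)},\qquad G_i(z)=\tfrac12(\bar y_i-Hz)^\top\Sigma^{-1}(\bar y_i-Hz).$$
We collect parameters and data in $\phi=((c_j),\mu,H,\Sigma,(\bar y_i))$. The targets are the evidence $Z=\mathsf E\prod_ig_i(X(t_i))$, the posterior path law $\tilde{\mathrm P}$, and its marginals $\tilde\pi_t$. They refer to the untruncated process.

Computations take place on $\mathcal X=\{x\in\mathbb N_0^n:|x|_1\le R\Omega\}$. Extend functions on $\mathcal X$ by zero, put $\mathcal L^\dagger f=\sum_j\lambda_j\nabla_jf$, and let $\mathcal L$ be the transpose. These operators describe the process killed on leaving $\mathcal X$. Its exact messages satisfy $\partial_t\alpha=\mathcal L\alpha$ and $-\partial_t\beta=\mathcal L^\dagger\beta$, with
$$\alpha_0=p_0,\qquad\alpha_{t_i}=g_i\alpha_{t_i^-},\qquad\beta_{t_i^-}=g_i\beta_{t_i},\qquad\beta_T=1.\tag{2}$$
Its evidence is $Z^R=\sum_x\alpha_t\beta_t$. Its posterior $\tilde{\mathrm P}^R$ is the MJP with marginals $\tilde\pi_t^R\propto\alpha_t\beta_t$ and rates $\lambda_j(x)\beta_t(x+\nu_j)/\beta_t(x)$.

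We call the intervals between consecutive points of $0,t_1,\dots,t_N,T$ *slabs*. Regularity on a slab always includes one-sided limits at its ends.

## 4 APPROXIMATE INFERENCE BY TWO-SIDED EXPECTATION PROPAGATION

### 4.1 Entropic Matching for Both Messages

Let $V$ be any linear space of functions on $\mathcal X$ that contains $\sum_i\log x_i!$ and all polynomials of degree at most $K\ge2$. We say that $V$ has *order* $K$. The family $\mathcal Q=\{q\propto e^v:v\in V\}$ contains the truncated product Poisson laws, and $\log g_i\in V$. Let $\Pi_q$ be the orthogonal projection onto $V$ in $L^2(q)$. Two-sided EP imposes (2) together with
$$\partial_t\log\alpha=\Pi_{q}\frac{\mathcal L\alpha}{\alpha},\qquad-\partial_t\log\beta=\Pi_{q}\frac{\mathcal L^\dagger\beta}{\beta},\qquad q\propto\alpha\beta.\tag{3}$$
This is the continuous-time form of EP on a chain (Heskes and Zoeter, 2002), and an instance of the action principle of Eyink (1996). The filter of Eich et al. (2025) projects under the forward message alone. Our results do not cover that one-sided scheme.

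To obtain a solution and to choose among solutions, we use a variational form. Fix a finite cap $\bar u\ge1$. A *tilt* is a measurable function $u_j(t,x)\in[0,\bar u]$ that vanishes when $x+\nu_j\notin\mathcal X$. Given $q_0\in\mathcal Q$, let $q_t\in\mathcal Q$ follow entropic matching for the rates $u_j\lambda_j$:
$$\frac{d}{dt}\mathsf E_{q_t}v=\mathsf E_{q_t}\sum_ju_j\lambda_j\nabla_jv\qquad\text{for all }v\in V.\tag{4}$$
The approximate log evidence is
$$\mathrm J(q_0,u)=-\mathsf{KL}(q_0\|p_0)-\int_0^T\mathsf E_{q_t}\sum_j\lambda_j\,\ell(u_j\mid1)\,dt+\sum_i\mathsf E_{q_{t_i}}\log g_i.$$
This is the usual evidence lower bound with closed moment equations, as in Wildner and Koeppl (2019). After closure it need not be a bound. Let $\mathrm J^*$ be its supremum, and let $\mathrm Q$ be the law of the MJP with initial distribution $q_0$ and rates $u_j\lambda_j$.

**Proposition 1.** *Equation (4) has a unique solution on $[0,T]$, and $\mathrm J^*$ is attained. For every maximizer there is $\psi_t\in V$ with $\psi_T=0$, $\psi_{t_i^-}=\psi_{t_i}+\log g_i$ and $q_0\propto p_0e^{\psi_0}$, such that for almost every $t$*
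$$u_j=\min\{e^{\nabla_j\psi},\bar u\}\ \text{ on jumps within }\mathcal X,\qquad-\partial_t\psi=\Pi_q\sum_j\lambda_j\big(u_j\nabla_j\psi-\ell(u_j\mid1)\big).\tag{5}$$
*When the cap is inactive, (4) and (5) are equations (3) for $\beta=e^\psi$ and $\alpha\propto q/\beta$.*

A maximizer is thus a fixed point of capped EP with the largest approximate evidence.

### 4.2 Stability

The next result uses nothing about mass-action kinetics. *Trial messages* are positive functions $A_t,B_t$ with $\log A_t,\log B_t\in V$, right-continuous in time and $C^1$ on slabs. Inside slabs their *defects* are
$$\rho^A=\frac{\mathcal LA-\partial_tA}{A},\qquad\rho^B=\frac{\mathcal L^\dagger B+\partial_tB}{B}.$$
At the ends of slabs they are
$$\rho_0^A=\log\frac{p_0}{A_0},\quad\rho^A_{t_i}=\log\frac{g_iA_{t_i^-}}{A_{t_i}},\quad\rho^B_{t_i}=\log\frac{g_iB_{t_i}}{B_{t_i^-}},\quad\rho_T^B=-\log B_T.$$
Let $r_t\propto A_tB_t$ be normalized. Put $u^B_j=B(x+\nu_j)/B(x)$, $\bar\tau=T+N+2$ and $\bar\lambda=\max_{x\in\mathcal X}\sum_j\lambda_j(x)$.

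**Theorem 2.** *Suppose there are trial messages with $u^B\le\bar u$, numbers $\varepsilon,\kappa\ge0$, and a function $D_t(x)\ge0$ continuous in $t$, such that every defect $\rho$ satisfies*
$$-\varepsilon-\kappa D_t\le\rho_t\le\varepsilon+\frac{D_t}{2\bar\tau},\qquad\text{and}\qquad\log\mathsf E_{r_t}e^{D_t}\le\varepsilon\ \text{ for all }t.\tag{6}$$
*Then every maximizer of $\mathrm J$ satisfies*
$$|\mathrm J^*-\log Z^R|\le C\varepsilon,\qquad\sup_t\mathrm{TV}(q_t,\tilde\pi^R_t)\le C\sqrt\varepsilon,\qquad\mathrm{TV}(\mathrm Q,\tilde{\mathrm P}^R)\le C\bar u(1+\bar\lambda)\sqrt\varepsilon,$$
*where $C$ depends only on $\kappa$, $T$ and $N$.*

The trial messages appear only in the analysis. EP does not need to know them.

## 5 ERROR BOUNDS FOR LATENT CHEMICAL REACTION NETWORKS

### 5.1 Arbitrary Data

**Theorem 3.** *Fix a network satisfying (G), the times $t_i$ and $T$, and a compact set $\Phi$ of values of $\phi$. There are constants $R,\bar u_0,C,c>0$ such that the following holds for all $\phi\in\Phi$, $\Omega\ge1$, $K\ge2$, $\bar u\ge\bar u_0$ and all $V$ of order $K$. With*
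$$\varepsilon=\Omega\,e^{-c\min(K,\Omega)},$$
*every maximizer of $\mathrm J$ satisfies*
$$|\mathrm J^*-\log Z|\le C\varepsilon,\qquad\sup_t\mathrm{TV}(q_t,\tilde\pi_t)\le C\sqrt\varepsilon,\qquad\mathrm{TV}(\mathrm Q,\tilde{\mathrm P})\le C\bar u\,\Omega\sqrt\varepsilon.\tag{7}$$

The first bound controls the relative error in $Z$, although $Z$ may be exponentially small in $\Omega$. For a fixed cap, large $\Omega$ and $e^{-c'\Omega}\le\delta\le1$, all three errors are below $\delta$ with $O(\log^n(\Omega/\delta))$ statistics.

### 5.2 Finitely Many Most Likely Paths

A *path* is a curve $z(t)\in\mathbb R^n_{\ge0}$ with an integrable flux $\eta(t)\ge0$ such that $\dot z=\sum_j\eta_j\nu_j$. Its cost on $[s,t]$ is
$$\mathcal A_{s,t}=\int_s^tL(z,\eta)\,dt'+\sum_{s<t_i\le t}G_i(z(t_i)),\qquad L(z,\eta)=\sum_j\ell(\eta_j\mid a_j(z)).$$
Put $I_0(z)=\sum_i\ell(z_i\mid\mu_i)$. A path is *optimal*, or most likely, if it minimizes $I_0(z(0))+\mathcal A_{0,T}$.

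**Theorem 4.** *In the setting of Theorem 3, let $\Phi=\{\phi\}$ and suppose there are finitely many optimal paths. Then the constants and a threshold $K_0$ can be chosen so that (7) holds with*
$$\varepsilon=(K/\Omega)^{cK}\qquad\text{whenever }K_0\le K\le\Omega/2.$$
*For any values of the other components of $\phi$, the optimal path is unique for almost every $\mu$.*

In this case a fixed order achieves any prescribed polynomial rate in $1/\Omega$.

### 5.3 Parameter Learning

Theorem 3 is uniform in $\phi$. After restoring the Gaussian normalizing constants, $\mathrm J^*$ therefore approximates the log likelihood within $C\varepsilon$ on a compact parameter set. A parameter that maximizes it has true log likelihood within $2C\varepsilon$ of the maximum. For any prior on that set, the approximate and exact parameter posteriors have a density ratio between $e^{-2C\varepsilon}$ and $e^{2C\varepsilon}$. These conclusions rely on the bound holding for unlikely data, because observations are typically unlikely under wrong parameters.

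### 5.4 Examples

The Lotka–Volterra, motility, gene expression and enzyme networks of Eich et al. (2025) all satisfy (G) with $\gamma=(1,\dots,1)$. None of their bimolecular reactions increases the number of molecules. Conservation laws, absorbing states and unobserved species need no separate treatment.

## 6 CONCLUSION

For networks satisfying (G) in the volume scaling above, the best fixed point of two-sided EP needs only polylogarithmically many statistics to recover the evidence and the posterior path law. The guarantee is uniform over bounded scaled data, including data at which posterior modes merge or exchange dominance.

The constants depend on the network and the horizon, and the floor $e^{-c\Omega}$ means that the bound need not be informative at very low copy numbers. We count statistics and make no claim about running time. Evaluating expectations in $\mathcal Q$ efficiently, and reaching the best fixed point by iteration, remain open. So does the case of observation noise that stays bounded as the volume grows.

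---

# Supplementary Materials

## 1 EXISTENCE OF THE FIXED POINT

We prove Proposition 1. Let the rows of $\mathsf S$ form a basis of $V$. The moment map $q\mapsto\mathsf Sq$ is a diffeomorphism from $\mathcal Q$ onto the relative interior of the moment polytope $\mathcal M$. Its inverse has derivative $\mathsf D\mathsf S^\top(\mathsf S\mathsf D\mathsf S^\top)^{-1}$, where $\mathsf D=\operatorname{diag}(q)$. By Cauchy–Binet, this is a convex combination of the zero-padded inverses of the invertible maximal submatrices of $\mathsf S$. It is therefore bounded independently of $q$ (Stewart, 1989), and the inverse extends to a Lipschitz map on $\mathcal M$.

For nonnegative $v\in V$, equation (4) gives $\frac d{dt}\mathsf E_qv\ge-\bar u\bar\lambda\,\mathsf E_qv$. So solutions starting in the interior never reach a facet. By continuity, solutions starting anywhere in $\mathcal M$ remain in $\mathcal M$. The dynamics are affine in the bounded control $u$, and the running cost is convex in $u$. Weak-$*$ compactness then gives a maximizer with initial moments in $\mathcal M$.

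If those moments lay on the boundary, $q_0$ would have a zero entry. Mixing $q_0$ with the uniform law with weight $\delta$ would lower $\mathsf{KL}(q_0\|p_0)$ by at least $c\delta\log(1/\delta)-C\delta$. Passing to the member of $\mathcal Q$ with the same moments cannot raise it, because $\log p_0\in V$. With $u$ fixed, the other terms of $\mathrm J$ change by $O(\delta)$. This contradicts maximality.

The optimal trajectory is thus interior, and Pontryagin's principle with free endpoints applies. Identify the costate with $\psi\in V$. The Hamiltonian is $\mathsf E_q\sum_j\lambda_j(u_j\nabla_j\psi-\ell(u_j\mid1))$, and the gradient of $\mathsf E_qf$ with respect to the moments is $\Pi_qf$. This gives (5) and its boundary conditions.

When the cap is inactive, the sum in (5) equals $\mathcal L^\dagger\beta/\beta$. Equation (4) then reads $\partial_t\log q=\Pi_q(\mathcal L\alpha/\alpha-\mathcal L^\dagger\beta/\beta)$, which yields (3). ∎

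## 2 DERIVATION OF THE STABILITY BOUND

We prove Theorem 2. Let $\tau$ be Lebesgue measure on $[0,T]$ plus unit atoms at $0,t_1,\dots,t_N,T$. Its total mass is $\bar\tau$. For any pair $(q_0,u)$, put
$$\hat Z_t=\sum_xA_tB_t,\qquad\mathcal E_t=\mathsf E_{q_t}\sum_j\lambda_j\,\ell(u_j\mid u_j^B).$$
For $t<T$, split $\mathrm J=\mathrm J_{\le t}+\mathrm J_{>t}$ according to time, with the initial term in $\mathrm J_{\le t}$.

**A basic inequality.** Apply (4) to $\log B_t\in V$. Inside slabs,
$$\frac d{dt}\mathsf E_q\log B-\mathsf E_q\sum_j\lambda_j\ell(u_j\mid1)=\mathsf E_q\rho^B-\mathcal E_t.$$
Integrating and including the jumps gives
$$\mathrm J_{>t}=\mathsf E_{q_t}\log B_t+\int_{(t,T]}\mathsf E_q\rho^B\,d\tau-\int_t^T\mathcal E_s\,ds.$$
Next apply (4) to $\log(q_t/A_t)\in V$. Using $\mathsf E_q\partial_t\log q=0$ and then (1),
$$\begin{aligned}\frac d{dt}\Big[\mathrm J_{\le t}+\mathsf E_q\log\frac qA\Big]&=\mathsf E_q\Big[\sum_j\lambda_j\Big(u_j\nabla_j\log\frac qA-\ell(u_j\mid1)\Big)-\partial_t\log A\Big]\\&\le\sum_{x,j}\lambda_j(x)\Big[\frac{q(x+\nu_j)A(x)}{A(x+\nu_j)}-q(x)\Big]-\mathsf E_q\partial_t\log A=\mathsf E_q\rho^A.\end{aligned}$$
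Here the fraction is zero if $x+\nu_j\notin\mathcal X$. The differentiated quantity starts at $\mathsf E_q\rho_0^A$ and jumps by $\mathsf E_q\rho^A_{t_i}$. Adding the two parts gives
$$\mathrm J+\mathsf{KL}(q_t\|r_t)+\int_t^T\mathcal E_s\,ds\le\log\hat Z_t+\int_{[0,t]}\mathsf E_q\rho^A\,d\tau+\int_{(t,T]}\mathsf E_q\rho^B\,d\tau,\tag{8}$$
with equality at $t=0$.

**Consequences of (6).** The entropy inequality gives
$$\mathsf E_qD_t\le\mathsf{KL}(q\|r_t)+\varepsilon\quad\text{for every distribution }q.\tag{9}$$
By continuity of $D$, this also holds with $r_{t^-}$. In particular, the absolute value of every defect has mean $O(\varepsilon)$ under $r_t$ and $r_{t^-}$.

Inside slabs, $\frac d{dt}\log\hat Z_t=\mathsf E_r(\rho^B-\rho^A)$. At $t_i$, Jensen's inequality places the jump of $\log\hat Z$ between the means of $\rho^B-\rho^A$ under $r_{t_i^-}$ and $r_{t_i}$. Hence $|\log\hat Z_t-\log\hat Z_0|\le C\varepsilon$.

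**Upper bound.** Let $\mathcal K=\sup_t\mathsf{KL}(q_t\|r_t)$. By (6) and (9), the right side of (8) is at most $\log\hat Z_0+C\varepsilon+\mathcal K/2$. Taking the supremum over $t$, and then taking $t=0$, gives
$$0\le\max\Big\{\mathcal K,\int_0^T\mathcal E_s\,ds\Big\}\le2\big(\log\hat Z_0-\mathrm J+C\varepsilon\big).\tag{10}$$

**Lower bound.** Choose $q_0=r_0$ and $u=u^B$, so that $\mathcal E=0$. Subtract the equality at $t=0$ from (8):
$$\mathsf{KL}(q_t\|r_t)\le C\varepsilon+\int_{(0,t]}\mathsf E_q(\rho^A-\rho^B)\,d\tau\le C\varepsilon+C\int_{(0,t]}\mathsf{KL}(q_s\|r_{s^-})\,\tau(ds).$$
Gronwall's inequality gives $\mathcal K\le C\varepsilon$ for this pair. The equality at $t=0$, with (6) and (9), then gives $\mathrm J\ge\log\hat Z_0-C\varepsilon$. So $|\mathrm J^*-\log\hat Z_0|\le C\varepsilon$. By (10), every maximizer has $\mathcal K\le C\varepsilon$ and $\int\mathcal E\le C\varepsilon$.

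**Comparison with the exact posterior.** The same reasoning applies when $V$ is the space of all functions and the cap also exceeds the exact tilt $u^\beta$. In that case, (8) with the exact messages shows that $\tilde{\mathrm P}^R$ is a maximizer with value $\log Z^R$. Thus $|\log Z^R-\log\hat Z_0|\le C\varepsilon$, and the exact posterior also has $\mathcal K\le C\varepsilon$ and $\int\mathcal E\le C\varepsilon$. The triangle and Pinsker inequalities give the first two claims.

For the third, we may assume $\varepsilon\le1$. Coupling the two jump processes gives
$$\mathrm{TV}(\mathrm Q,\tilde{\mathrm P}^R)\le\mathrm{TV}(q_0,\tilde\pi_0^R)+\int_0^T\mathsf E_{\tilde\pi^R_t}\sum_j\lambda_j\big(|u_j-u_j^B|+|u_j^\beta-u_j^B|\big)\,dt.$$
In the term containing $u_j$, replacing $\tilde\pi_t^R$ by $q_t$ costs at most $C\bar u\bar\lambda\sqrt\varepsilon$. Since $\ell(a\mid b)\ge(\sqrt a-\sqrt b)^2$, we have $|a-b|\le\ell(a\mid b)+2\sqrt{b\,\ell(a\mid b)}$. By Cauchy–Schwarz, each remaining integral is at most $C\varepsilon+C\sqrt{\bar u\bar\lambda\varepsilon}$. ∎

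## 3 THE MESSAGES AT INFINITE VOLUME

Define the value functions and the Hamiltonian by
$$I(t,z)=\min_{z(t)=z}\{I_0(z(0))+\mathcal A_{0,t}\},\qquad U(t,z)=\min_{z(t)=z}\mathcal A_{t,T},\qquad\mathcal H(z,p)=\sum_ja_j(z)(e^{p\cdot\nu_j}-1).$$
Fix $\phi_0\in\Phi$. The following objects always refer to $\phi_0$:

- the optimal total cost $m$;
- the set $\Gamma_t$ of positions of optimal paths at time $t$;
- the distance $d(t,z)=\operatorname{dist}(z,\Gamma_t)$;
- the gap $\zeta=I+U-m\ge0$, which vanishes exactly where $d=0$.

For general $\phi$, put $S^A=I-m$ and $S^B=-U$.

**Compactness.** By (1) with $\xi=1$ and by (G), $\frac d{dt}\gamma\cdot z\le C(L+1+\gamma\cdot z)$. Paths with bounded cost and bounded starting point are therefore bounded, and their fluxes are uniformly integrable. Any sequence of them has a subsequence along which $z$ converges uniformly and $\eta$ converges weakly in $L^1$. By (1), the cost is lower semicontinuous under this convergence, also when $\phi$ varies.

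Consequently the minima above exist, and optimal paths are bounded uniformly over $\Phi$. The functions $I,U$ are lower semicontinuous inside slabs. They are locally bounded, as zero flux shows. Finally,
$$\inf\{\zeta(t,z):d(t,z)\ge b\}>0\quad\text{for every }b>0,\tag{11}$$
since paths whose costs tend to $m$ accumulate only at optimal paths.

**Lemma 5.** *Optimal paths stay in a compact subset of $\mathbb R^n_{>0}$.*

*Proof.* Translate an optimal path by $\delta\mathbf1$, keeping its flux. The cost changes by at most
$$C\delta+I_0(z(0)+\delta\mathbf1)-I_0(z(0))-\sum_j\int_0^T\eta_j\log\frac{a_j(z+\delta\mathbf1)}{a_j(z)}\,dt.$$
The integrands are nonnegative, because $a_j$ is nondecreasing. The change must be nonnegative. Dividing by $\delta\downarrow0$ shows first that $z(0)>0$, since $I_0$ has slope $-\infty$ at the boundary. Fatou's lemma then gives $\int\sum_{i,j}\eta_j\underline\nu_{ij}/z_i\,dt\le C$ up to the first visit to the boundary.

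Since $\nu_{ij}\ge-\underline\nu_{ij}$, it follows that $z_i(t)\ge e^{-C}z_i(0)$ until that time. So the boundary is never reached. Compactness of the set of optimal paths finishes the proof. ∎

**Lemma 6.** *On each slab, $S^A$ and $S^B$ are analytic in $(t,z,\phi)$ near $\{d=0\}\times\{\phi_0\}$. There they solve $\partial_tS+\mathcal H(z,\nabla S)=0$ and jump by $G_i$ at $t_i$. At $\phi_0$, optimal paths solve $\dot z=\mathcal H_p(z,\nabla S)$ for both choices of $S$.*

*Proof.* Let $(t',z',\phi)\to(t,\bar z,\phi_0)$ with $\bar z\in\Gamma_t$. Translating an optimal path shows that $I+U\le m+o(1)$ at these points. The concatenated minimizers of $I$ and $U$ therefore accumulate only at optimal paths through $(t,\bar z)$. In particular, they are eventually positive.

*Hamilton's equations.* For such a minimizer of $U$, put
$$p(s)=-\int_s^T\partial_zL-\sum_{t_i>s}\nabla G_i.$$
For a minimizer of $I$, put
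$$p(s)=\nabla I_0(z(0))+\int_0^s\partial_zL+\sum_{t_i\le s}\nabla G_i.$$
In each problem one endpoint is free, so we may vary $\eta$ toward any other flux. Convexity shows that $\eta$ minimizes $L(z,\eta)-\sum_j\eta_j\,p\cdot\nu_j$ pointwise. Thus $\eta_j=a_je^{p\cdot\nu_j}$, and
$$\dot z=\mathcal H_p,\qquad\dot p=-\mathcal H_z,\qquad p(t_i)=p(t_i^-)+\nabla G_i.\tag{12}$$

*Quadratic bounds.* At $\phi_0$ and $\bar z\in\Gamma_t$, take any minimizers of $I$ and $U$, with costates $p,p'$ at time $t$. Translating them by a small vector $v$ gives
$$\begin{aligned}I(t,\bar z+v)&\le I(t,\bar z)+p\cdot v+C|v|^2,\\U(t,\bar z+v)&\le U(t,\bar z)-p'\cdot v+C|v|^2.\end{aligned}$$
The constant is uniform, by Lemma 5 and the bound on $\int\eta$. Since $I+U\ge m$ with equality at $\bar z$, we get $p=p'$. Each upper bound then gives a matching lower bound for the other function. The costate is the same for all minimizers, so by (12) exactly one optimal path passes through $(t,\bar z)$.

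*No conjugate points.* Fix an optimal path $\bar z(\cdot)$. Solve (12) backward from $z(T)=\xi$, $p(T)=0$. Let $Y(t)=\partial_\xi z(t)$, evaluated at $\xi=\bar z(T)$ and $\phi_0$.

Suppose $Y(t)$ is invertible. Minimizers of $U$ from points near $(t,\bar z(t),\phi_0)$ end near $\bar z(T)$, by the convergence and uniqueness just proved. The implicit function theorem makes their endpoint an analytic function of $(t,z,\phi)$. So $U$ is analytic there and $\nabla U=-p$. The quadratic bounds give $\|\nabla^2U(t,\bar z(t))\|\le C$.

On any interval $(t^*,T]$ where $Y$ is invertible, it therefore solves
$$\dot Y=(\mathcal H_{pz}-\mathcal H_{pp}\nabla^2U)Y$$
with bounded coefficients. Hence $Y(t^*)$ is invertible too. Since $Y(T)$ is the identity, $Y$ is invertible on all of $[0,T]$.

The argument for $I$ runs forward from $z(0)=\xi$, $p(0)=\nabla I_0(\xi)$. Differentiating the value functions along their minimizers gives the Hamilton–Jacobi equation. ∎

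## 4 CONSTRUCTION OF POLYNOMIAL TRIAL MESSAGES

Take $R$ so large that optimal paths satisfy $|z|_1<R-1$ throughout $\Phi$. In this section, $\Omega$ is large and $\phi$ lies in a small fixed neighborhood of $\phi_0$.

For $A=e^{-\Omega(m+S(t,hx))}$ and $B=e^{\Omega S(t,hx)}$, the defects inside slabs equal $\Omega(\partial_tS+\mathcal H_h[S])$, where respectively
$$\begin{aligned}\mathcal H_h^A[S]&=\sum_j\big(a_j^h(z-h\nu_j)e^{\Delta_jS}-a_j^h(z)\big),&\Delta_jS&=\frac{S(z)-S(z-h\nu_j)}h,\\\mathcal H_h^B[S]&=\sum_ja_j^h(z)\big(e^{\Delta_jS}-1\big),&\Delta_jS&=\frac{S(z+h\nu_j)-S(z)}h.\end{aligned}$$
Exponential terms that refer to a state outside $\mathcal X$ are omitted. In both cases the defect at $t_i$ is $\Omega(S(t_i)-S(t_i^-)-G_i)$. We drop superscripts when an argument applies to both messages.

### 4.1 Local Solutions

**Lemma 7.** *There is $\sigma>0$, independent of $\Omega$, and there are functions $S_h=S+O(h\log\Omega)$ that are holomorphic on $\{z\in\mathbb C^n:d(t,z)<\sigma\}$. They are $C^1$ in $t$ on slabs, with bounded derivative, and satisfy*
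$$|\partial_tS_h+\mathcal H_h[S_h]|\le Ce^{-c\Omega}.$$
*Their defects at $0$, $t_i$ and $T$ vanish on this set.*

*Proof.* Extend $S$ holomorphically by Lemma 6. Let $\mathcal U_t(s)$ be the image of the complex $s$-neighborhood of $\Gamma_0$ under the flow of $v=\mathcal H_p(z,\nabla S)$. For small $\sigma_0$, Gronwall's inequality gives three facts:

- $\mathcal U_t(2\sigma_0)$ lies a fixed distance inside the domain of $S$.
- $\mathcal U_t(\sigma_0)$ contains a fixed complex neighborhood of $\Gamma_t$.
- For $s\le2\sigma_0$, the $c\delta$-neighborhood of $\mathcal U_t(s-\delta)$ lies in $\mathcal U_t(s)$.

Write $\|\cdot\|_s$ for the supremum on $\mathcal U_t(s)$. The residual of $S+E$ is $(\partial_t+v\cdot\nabla)E+\mathcal N[E]$, where
$$\mathcal N[E]=\mathcal H_h[S+E]-\mathcal H(z,\nabla S)-v\cdot\nabla E,\qquad\mathcal N[0]=O(h).$$
If $\|E\|_s,\|E'\|_s=O(h)$ and $\delta\ge Ch$, then
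$$\|\mathcal N[E]-\mathcal N[E']\|_{s-\delta}\le Ch\delta^{-2}\|E-E'\|_s.\tag{13}$$
To see this, write $\mathcal H_h[S+E]-\mathcal H_h[S+E']=\sum_j\tilde a_j\Delta_j(E-E')$ by integrating along the segment from $E'$ to $E$. Cauchy's estimates give
$$\tilde a_j=a_je^{\nu_j\cdot\nabla S}+O(h/\delta),\quad\Delta_jF=O(\|F\|_s/\delta),\quad\Delta_jF-\nu_j\cdot\nabla F=O(h\|F\|_s/\delta^2).$$
The leading terms cancel against $v\cdot\nabla(E-E')$, which proves (13).

Consider the forward message. Extend factorials by the gamma function. Stirling's formula gives
$$-h\log p_0(\Omega z)=I_0(z)+\tfrac n2h\log\Omega+e_h(z),$$
with $e_h=O(h)$ holomorphic near $\Gamma_0$. Put $E_0=0$ and solve along the flow
$$(\partial_t+v\cdot\nabla)E_{l+1}=-\mathcal N[E_l],\qquad E_{l+1}(0)=e_h,$$
with $E_{l+1}$ continuous across the $t_i$.

Let $M=\lfloor c_1\Omega\rfloor$ and $s_l=\sigma_0(2-\sqrt{l/M})$. Then $(s_l-s_{l+1})^{-2}\le4(l+1)M/\sigma_0^2$. Integration of (13) in time cancels the factor $l+1$, so induction gives
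$$\|E_{l+1}(t)-E_l(t)\|_{s_l}\le C_0h\,(C_1hMt)^l,\qquad l<M.$$
For small $c_1$ this is at most $C_0h2^{-l}$, and each step $s_l-s_{l+1}$ exceeds $Ch$. The hypotheses of (13) thus persist through the induction.

The residual of $S+E_M$ is $\mathcal N[E_M]-\mathcal N[E_{M-1}]=O(2^{-M})$ on $\mathcal U_t(\sigma_0)$. Set $S_h^A=S^A+E_M+\frac n2h\log\Omega$. For $S_h^B$, run the same iteration backward from $E(T)=0$ and add no constant. The bound on $\partial_tS_h$ follows from the equation on a smaller neighborhood. ∎

### 4.2 A Global Subsolution

Fix $b$ with $4b<\sigma$ such that the real tube $\{d\le4b\}$ lies in $\{z>0,\ |z|_1<R\}$. By (11), choose $\theta>0$ with $\zeta\ge8\theta$ on $\{d\ge b\}$. Let $w=(S^A+S^B)/2$, evaluated at $\phi_0$.

**Lemma 8.** *There is a function $W(t,z)$, polynomial on each slab and independent of $\Omega$ and $\phi$, such that on $[0,R]^n$:*

1. *$\partial_tW+\mathcal H(z,\nabla W)\le-c$ and $W(t_i)-W(t_i^-)\le G_i$;*
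2. *$|W-w|\le\theta/4$ where $d\le3b$;*
3. *$W(0)\le I_0-m-2\theta$ and $W(T)\ge2\theta$ where $d\ge2b$.*

*Proof.* Work first at $\phi_0$. Dynamic programming gives, along every path,
$$w(t,z(t))-w(s,z(s))\le\mathcal A_{s,t}.\tag{14}$$
Let $\tilde w(t,z)$ be the average of $w(t+\delta's,z+\delta v)$ against a smooth probability density compactly supported in $(-1,1)\times(0,1)^n$. It is defined on each slab shortened by $\delta'$ at both ends.

Because the shifts are positive and $a_j$ is nondecreasing, $L(z+\delta v,\eta)\le L(z,\eta)+C\delta$ uniformly in $\eta$. So (14), applied to constant fluxes, gives
$$\partial_t\tilde w+\sum_j\eta_j\,\nu_j\cdot\nabla\tilde w\le L(z,\eta)+C\delta.$$
Maximizing over $\eta$ yields $\partial_t\tilde w+\mathcal H(z,\nabla\tilde w)\le C\delta$. Now stretch each shortened slab affinely to the full slab. Since $|\nabla\tilde w|\le C/\delta$ independently of $\delta'$, the inequality persists when $\delta'\le\delta$ is small enough in terms of $\delta$.

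By (14) with zero flux, the jumps of $\tilde w$ are at most $G_i+C\delta$. Also $w(0)=I_0-m-\zeta/2$ and $w(T)=\zeta/2$. Zero flux therefore gives property 3 for $\tilde w$, with $3\theta$ in place of $2\theta$, when $\delta$ is small. On $\{d\le3b\}$, Lemma 6 shows that $\tilde w\to w$ uniformly.

Subtract $2C\delta\,(t+\#\{i:t_i\le t\})$ from $\tilde w$ and fix a small $\delta$. All the required inequalities are now strict. They survive $C^1$ approximation by polynomials and small changes of $\phi$. ∎

### 4.3 Gluing

Let $k$ be a large integer with $k\le c_2\Omega$, where $c_2$ is small. Put $f(s)=\mathsf E(s+\xi/\sqrt k)_+$ for a standard normal $\xi$. We use these elementary properties:

- $0<f'<1$ and $0\le f-s_+\le k^{-1/2}$.
- Both $f-s_+$ and $f'-\mathbf 1_{s>0}$ are $O(e^{-ks^2/2})$.
- On bounded real sets, $0\le(\log f')'\le Ck$.
- $f$ is entire, with $|f|,|f'|\le e^{Ck}$ on bounded complex sets.

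On $\{d\le3b\}$, define a smoothed minimum and a smoothed maximum:
$$F^A=S_h^A-f(S_h^A-W-\theta),\qquad F^B=S_h^B+f(W-\theta-S_h^B).$$
Write $W^A=W+\theta$ and $W^B=W-\theta$. Both arguments of $f$ are within $\theta/3$ of $\zeta/2-\theta$. Choose $b_0<b$ so that $\zeta\le\theta/3$ on $\{d\le b_0\}$. Then, in the $C^1$ norm in $(t,z)$,
$$F=S_h+O(e^{-ck})\ \text{ on }\{d\le b_0\},\qquad F=W^{A,B}+O(e^{-ck})\ \text{ on }\{b\le d\le3b\}.\tag{15}$$

We next bound the defects of $F$ from above on the whole tube. Let $\omega$ be the value of $f'$ at the current argument. The chain rule and the mean value theorem give
$$\partial_tF=(1-\omega)\partial_tS_h+\omega\,\partial_tW,\qquad\Delta_jF=(1-\omega_j)\Delta_jS_h+\omega_j\Delta_jW.$$
The bound on $(\log f')'$ gives $|\omega_j-\omega|\le Chk\,\omega$. By convexity of the exponential,
$$\partial_tF+\mathcal H_h[F]\le(1-\omega)\big(\partial_tS_h+\mathcal H_h[S_h]\big)+\omega\big(\partial_tW+\mathcal H_h[W]+Chk\big)\le Ce^{-c\Omega}.$$
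The last step uses Lemma 7, and Lemma 8(1) with $c_2$ small.

As a function of $(S_h,W)$, $F$ is nondecreasing in each argument and commutes with adding the same amount to both. Its jump at $t_i$ is therefore at most $G_i$. Moreover $F^A\le S_h^A$ and $F^B\ge S_h^B$. So all defects of $F$ at the ends of slabs are nonpositive.

On $\{d\ge2b\}$, all defects of $W^A$ and $W^B$ are nonpositive by Lemma 8. For the initial defect we use $p_0(x)\le e^{-\Omega I_0(hx)}$. Terms omitted at the boundary of $\mathcal X$ correspond to nonnegative terms of $\mathcal H$, so omitting them preserves the upper bound.

### 4.4 Passing to Polynomials

Let $\Psi=F-W^{A,B}$. It and $\partial_t\Psi$ are holomorphic and bounded by $e^{Ck}$ on the complex tube. On the real tube, $\Psi$ is bounded in $C^1$.

On each slab, fix finitely many smooth functions $\chi_a(t,z)\ge0$ whose sum equals one on $\{d\le2b\}$. Choose each to be supported in a product of a time interval and a ball $\mathsf B(z_a,b/8)$, with $d(t,z_a)\le5b/2$ on that interval.

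Let $P_a$ be the Taylor polynomial of $\Psi(t,\cdot)$ at $z_a$, of degree $C_2k$. For large $C_2$, Cauchy's estimates on the complex ball of radius $b/2$ give $P_a-\Psi=O(e^{-k})$ in $C^1$ on $\mathsf B(z_a,b/4)$. They also give $\|P_a\|_{C^1}\le e^{C_3k}$ on $[0,R]^n$.

Let $\hat\chi_a$ be the tensor Bernstein polynomial of $\chi_a(t,\cdot)$ on $[0,R]^n$, of degree $C_4k$ in each variable. Its values and first derivatives are binomial averages of values, time derivatives or difference quotients of $\chi_a$. So it is bounded in $C^1$. For large $C_4$, Hoeffding's inequality gives, in $C^1$,
$$\hat\chi_a=O(e^{-(C_3+1)k})\ \text{ outside }\mathsf B(z_a,b/4),\qquad1-\sum_a\hat\chi_a=O(e^{-k})\ \text{ on }\{d\le b\}.$$
Define $\hat F=W^{A,B}+\sum_a\hat\chi_aP_a$, a polynomial in $z$ of degree at most $Ck$. On the tube,
$$\hat F-F=\sum_a\hat\chi_a(P_a-\Psi)-\Big(1-\sum_a\hat\chi_a\Big)\Psi.$$
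Together with (15), this shows that $\hat F$ is within $O(e^{-ck})$ in $C^1$ of $F$ on $\{d\le3b\}$, and of $W^{A,B}$ on $\{d\ge b\}$.

Our trial messages are
$$A=e^{-\Omega(m+\hat F^A)},\qquad B=e^{\Omega\hat F^B}.$$
The functions $\hat F$ are uniformly bounded in $C^1$, so $u^B\le\bar u_0$ for a constant $\bar u_0$. A $C^1$ perturbation of size $e^{-ck}$ changes each defect by $O(\Omega e^{-ck})$. Hence every defect satisfies
$$-C\Omega\le\rho\le C\Omega e^{-ck}\ \text{ on }\mathcal X,\qquad|\rho|\le C\Omega e^{-ck}\ \text{ where }d\le b_0/2.\tag{16}$$

Finally, on the tube we have $F^A-F^B\ge\zeta-2f(\zeta/2-2\theta/3)-o(1)$. Outside it, $W^A-W^B=2\theta$. Thus
$$\hat F^A-\hat F^B\ge\min(\zeta,\theta)-o(1)\ \text{ on }[0,R]^n,\qquad\hat F^A-\hat F^B\le o(1)\ \text{ on }\Gamma_t.\tag{17}$$
Here $o(1)\to0$ uniformly as $k,\Omega\to\infty$ and $\phi\to\phi_0$.

## 5 DERIVATION OF THE ERROR BOUNDS

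### 5.1 Truncation

By (G), the process $\exp\{e^{-Ct}(\Omega+\gamma\cdot X(t))\}$, stopped on leaving any finite set, is a supermartingale for large $C$. Hence $X$ does not explode. It leaves $\mathcal X$ by time $T$ with probability at most $e^{-(cR-C)\Omega}$, with constants independent of $R$.

The path that stays at zero gives $Z\ge e^{-C\Omega}$, and $g_i\le1$. For large $R$, uniformly on $\Phi$, we therefore have
$$\mathrm{TV}(\tilde{\mathrm P},\tilde{\mathrm P}^R)=1-Z^R/Z\le e^{-\Omega}.$$
This error is absorbed in both theorems, so it suffices to treat the killed process. Note also that $\bar\lambda\le C\Omega$.

### 5.2 Proof of Theorem 3

Suppose first that $\min(K,\Omega)$ exceeds a large constant. Put $k=\lfloor c_3\min(K,\Omega)\rfloor$, with $c_3$ so small that the construction above applies and has degree at most $K$.

Let $\theta_1>0$ be the infimum of $\min(\zeta,\theta)$ on $\{d\ge b_0/4\}$. Use (17), and compare with a lattice point nearest to $\Gamma_t$. For $\phi$ near $\phi_0$ this gives
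$$r_t(d\ge b_0/4)\le|\mathcal X|\,e^{-\theta_1\Omega/2}.$$
Set
$$D_t(x)=\frac{\theta_1\Omega}4\min\Big\{1,\Big(\frac{4\,d(t,hx)}{b_0}-1\Big)_+\Big\}.$$
This is continuous in $t$, and $\log\mathsf E_{r_t}e^{D_t}\le Ce^{-c\Omega}$. By (16), condition (6) holds with a constant $\kappa$ and $\varepsilon=C\Omega e^{-ck}$. Theorem 2 gives (7) on a neighborhood of $\phi_0$. Finitely many such neighborhoods cover $\Phi$.

If $\min(K,\Omega)$ is bounded, the total variation bounds are trivial after enlarging $C$. Both $\log Z$ and $\mathrm J^*$ lie in $[-C\Omega,0]$. For $\mathrm J^*$, each term is nonpositive, and the pair $q_0\propto p_0$, $u=0$ gives the lower bound. So the evidence bound holds as well. ∎

### 5.3 Proof of Theorem 4

Take $\phi=\phi_0$ and $k=\lfloor c_3K\rfloor$. By the proof of Lemma 6, the optimal paths $\bar z^l(t)$ never meet and are analytic on slabs. We correct $\hat F$ so that it agrees with $S_h$ to high order along them.

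**Correction.** Let $E=S_h-\hat F$. Both $E$ and $\partial_tE$ are $O(e^{-ck})$ on the real set $\{d\le b_0\}$, and at most $e^{Ck}$ on the complex tube. Apply the two-constants theorem one variable at a time. After reducing $c$, they are $O(e^{-ck})$ on complex balls $\mathsf B(\bar z^l,2b_1)$ of small fixed radius.

Let $k'=\lfloor c_4k\rfloor$, and define
$$\omega_l(z)=\prod_{l'\ne l}\Big(\sum_i(z_i-\bar z_i^{l'})^2\Big)^{k'},\qquad P=\sum_l\omega_l\,\mathsf T_l[E/\omega_l].$$
Here $\mathsf T_l$ takes the Taylor polynomial of degree $2k'-1$ at $\bar z^l(t)$. Then $P$ has degree $O(k)$, and $E-P$ vanishes to order $2k'$ on every optimal path. On bounded complex sets, $P$ and $\partial_tP$ are $O(e^{Ck'-ck})$. This is exponentially small when $c_4$ is small.

Replace $\hat F$ by $\hat F+P$. The estimates (16) and (17) persist. By the Schwarz lemma, $\hat F-S_h$ and its first derivatives are now $O(e^{-ck}(d/b_1)^{k'})$ on $\{d\le3b_1/2\}$. The operators $\Delta_j$ only involve points at distance $O(h)$. Absorbing a factor $2^{k'}$ into $e^{-ck}$, we obtain on $\{d\le b_1\}$
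$$|\rho|\le C\Omega\big(e^{-ck}(d/b_1)^{k'}+(Ch)^{k'}+e^{-c\Omega}\big).\tag{18}$$

**Concentration.** Near each path and on each closed slab, $\zeta$ and $d^2$ are analytic with the same zeros. The Łojasiewicz inequality (Bierstone and Milman, 1988) gives $\zeta\ge c\,d^{m_0}$ on $\{d\le b_1\}$ for some $m_0$.

Put $\hat d=\min(1,d/b_1)$, and take $K_0$ so large that $k'\ge m_0$. Use $S_h=S+O(h\log\Omega)$ on $\{d\le b_1\}$ and (17) outside. Comparing again with a nearest lattice point, we find $\theta_2>0$ such that, for large $k$,
$$r_t(x)\le\Omega^C\exp(-2\theta_2\Omega\,\hat d^{\,m_0}).$$
Take $D_t=\theta_2\Omega\,\hat d^{\,k'}$. Then
$$\mathsf E_{r_t}(e^{D_t}-1)\le\sum_xr_tD_te^{D_t}\le\Omega^C\sup_{s\ge0}s^{k'/m_0}e^{-\theta_2\Omega s}\le\Omega^C(Ck/\Omega)^{k'/m_0}.$$

For large $k$ we have $Ce^{-ck}\le\theta_2/(2\bar\tau)$. With $c_3$ small, (16) and (18) therefore give (6) with constant $\kappa$ and
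$$\varepsilon\le\Omega^C\big((K/\Omega)^{cK}+e^{-c\Omega}\big).$$
For $K\le\Omega/2$,
$$\frac{K\log\Omega}{1+\log_2K}\le K\log\frac\Omega K\le\Omega.$$
So both $\Omega^C$ and $e^{-c\Omega}$ are absorbed by enlarging $K_0$ and reducing $c$. Theorem 2 now gives (7).

**Genericity.** The cost of a path depends on $\mu$ only through $|\mu|_1-z(0)\cdot\log\mu$. Hence $m-|\mu|_1$ is a finite concave function of $\log\mu$, and $-z(0)$ is a supergradient for every optimal path. A finite concave function is differentiable almost everywhere. At such points all optimal paths share their starting point, and so they coincide by the proof of Lemma 6. ∎
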